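# On the Size of the Re-scaled Multi-Attempt Model: O(n/ε²) Preference Lists Give Accuracy ε for Any Number of Attempts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The re-scaled $k$-attempt model of Chung, Ahn and Jasin has on the order of $n^k$ parameters for $n$ products and fixed $k$. We ask how many of them are needed. We show that, for every $k$, one can keep $O(n/\varepsilon^2)$ of the customers' top-$k$ lists and re-weight them so that, on every offer set, the total error in the purchase probabilities is at most $\varepsilon$ times the sales of that set. No lower bound on any probability is assumed. This construction takes time exponential in $n$; a nearly linear-time version keeps $O(n\varepsilon^{-2}\log(2n/\varepsilon))$ lists. For $n^{-1/2}\le\varepsilon\le 1/100$, we prove two matching lower bounds. For every $k\ge2$, order $n/\varepsilon^2$ lists are necessary in the worst case. For $3\le k\le n^{0.99}$, describing the model to absolute error $\varepsilon$, in any format, takes $\Theta(nk\varepsilon^{-2}\log n)$ bits. The sparse model gives an approximate formulation of constrained assortment optimization with $O(nk/\varepsilon^2)$ variables.

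*Key words:* multi-attempt model; random utility; sparsification; assortment optimization

## 1. Introduction

A choice model used for assortment planning must describe substitution well, and it must be small enough to hand to a solver. The multi-attempt model of Chung et al. (2016) puts these goals in conflict. Under the $k$-attempt model, a customer tries her $k$ favorite alternatives in order and takes the first one available. The re-scaled model conditions on the event that some attempt succeeds. The error bound of the $k$-attempt model under mixed logit improves geometrically in $k$, but each additional attempt multiplies the number of parameters by a factor of order $n$. Chung et al. regard this growth as a serious drawback, and they carry out their optimization for $k=2$.

We ask whether the growth is necessary: *how large must a re-scaled $k$-attempt model be, if its predictions are to be preserved on every offer set?*

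The closest earlier result is due to Chierichetti et al. (2021). They show that $O(n/\varepsilon^2)$ sampled complete rankings approximate any random utility model to total variation distance $\varepsilon$ on all offer sets. They also show that the resulting description, of roughly $n^2$ bits, is nearly optimal for constant $\varepsilon$. (Farias et al. (2010) had obtained a sparse approximation of first-order marginals.) Sampling top-$k$ lists does not answer our question. Re-scaling divides by the probability that some attempt succeeds, which can be arbitrarily small, so a sample may contain no list relevant to a given offer set.

Preserving these denominators alone is the problem of sparsifying a coverage function. The best general bound we know for that problem is $O(n\log n/\varepsilon^2)$, due to Quanrud (2024); see Khanna et al. (2024) for related classes of functions. For graphs, Batson et al. (2012) achieve linear size. We must also preserve the numerators, which depend on the order within each list.

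**Our contribution.** We show that $O(n/\varepsilon^2)$ lists suffice, with a constant independent of $k$ and of the model (Theorem 1). The error is relative to the sales of each offer set. Thus, even for complete rankings, the guarantee is stronger than that of Chierichetti et al., at the same order of size. The proof also removes the logarithm from the bound for coverage functions (Proposition 1). Omitting its one expensive step gives a fast algorithm that loses a logarithmic factor (Theorem 2).

For $n^{-1/2}\le\varepsilon\le1/100$ and every $k\ge2$, the number of lists is optimal up to a constant, even if new lists of any length are allowed (Theorem 3). In the same range of $\varepsilon$, we determine the description length up to a constant for $3\le k\le n^{0.99}$, and up to a logarithm for larger $k$ (Theorem 4). For complete rankings the lower bound is $\Omega(n^2/\varepsilon^2)$ bits.

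The upper bound uses repeated halving by signs, as in Matoušek et al. (1993), Bansal et al. (2019) and Reis and Rothvoss (2020). The new step is a repair procedure. Whenever the signs distort some set, we exempt from halving all lists that meet it. The history of these repairs is a kind of decision list, and decision lists are known to be linear threshold functions (see Ehrenfeucht et al. 1989). The whole history can therefore be encoded by one halfspace in $O(n)$ dimensions, which forces the number of exempted lists to be small. Our lower bounds use anti-concentration, as do those for graph cuts in Andoni et al. (2016) and Carlson et al. (2019).

## 2. Sparse Choice Models

Let $\mathcal N=\{1,\dots,n\}$ be the products and let $0$ be the no-purchase alternative. For $S\subseteq\mathcal N$, write $S_0=S\cup\{0\}$.

A *list* over a finite set $V$ is a nonempty sequence of distinct elements of $V$. A list $L$ *meets* $S\subseteq V$ if it contains an element of $S$, and then $L(S)$ denotes the first such element. For a finite family of lists with weights $w_L>0$, define

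$$
F_w(i,S)=\sum_{L:\,L(S)=i}w_L,\qquad D_w(S)=\sum_{i\in S}F_w(i,S).
$$

So $D_w(S)$ is the total weight of the lists that meet $S$. For lists over $\mathcal N_0$, put

$$
\pi_w(i,S)=\frac{F_w(i,S_0)}{D_w(S_0)},\qquad i\in S_0 .
$$

If the denominator vanishes, we adopt the convention that nothing is bought.

Let $w$ be the distribution of a customer's $k$ favorite alternatives, in order, under any random utility model, where $1\le k\le n+1$. Then $F_w(i,S_0)$ is the $k$-attempt probability $\hat\pi_k(i,S)$, and $\pi_w$ is the re-scaled $k$-attempt model $\hat\pi^R_k$. For $k=n+1$ it is the random utility model itself. The parameter $\lambda_{Ti}$ of Chung et al. is the weight of the lists in which $i$ is preceded by exactly the set $T$.

A *re-weighting* $\tilde w$ assigns nonnegative weights to the same lists. Its *size* is the number of positive weights. Normalizing $\tilde w$ does not change $\pi_{\tilde w}$. Hence a re-weighting of size $m\ge1$ is again a re-scaled $k$-attempt model, with at most $km$ nonzero parameters $\lambda_{Ti}$.

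### 2.1. A Model of Linear Size

All constants below, including those in $O(\cdot)$, are absolute.

**Theorem 1.** *For every re-scaled $k$-attempt model $\pi_w$ and every $\varepsilon\in(0,1]$, there is a re-weighting $\tilde w$ of size $O(n/\varepsilon^2)$ such that*

$$
\sum_{i\in S}\bigl|\pi_{\tilde w}(i,S)-\pi_w(i,S)\bigr|\ \le\ \varepsilon\sum_{i\in S}\pi_w(i,S)\qquad\text{for all }S\subseteq\mathcal N. \tag{1}
$$

In words, the sales-weighted average of the products' relative errors is at most $\varepsilon$ on every offer set.

We derive the theorem from a statement about lists over an arbitrary set $V$. Call $\tilde w$ *$\delta$-close* to $w$ if

$$
\sum_{i\in S}\bigl|F_{\tilde w}(i,S)-F_w(i,S)\bigr|\le\delta\,D_w(S)\qquad\text{for all }S\subseteq V .
$$

This implies $|D_{\tilde w}(S)-D_w(S)|\le\delta D_w(S)$. Every coverage function has the form $D_w$, so the next result includes their sparsification.

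**Proposition 1.** *Let $|V|=v$ and $\delta\in(0,1]$. Every weighted family of lists over $V$ has a $\delta$-close re-weighting of size $O(v/\delta^2)$.*

*Proof of Theorem 1, given Proposition 1.* Let $V$ consist of $\mathcal N_0$ and a copy $i'$ of each product $i$, so $v=2n+1$. Extend each list by appending, in order, the copies of the products that precede $0$ in it. If the list does not contain $0$, append copies of all its products. Apply Proposition 1 to the extended lists with $\delta=\varepsilon/3$.

Fix $S\subseteq\mathcal N$. Write $F_i=F_w(i,S_0)$, $D=D_w(S_0)$ and $P=\sum_{i\in S}F_i$, and use tildes for $\tilde w$. If $D=0$, both sides of (1) vanish, so assume $D>0$. Closeness on $S_0$ gives $|\tilde D-D|\le\delta D$.

Let $S'$ be the set of copies of $S$. For $i\in S$, an extended list has $L(S')=i'$ exactly when $L(S_0)=i$. Closeness on $S'$ therefore gives $\sum_{i\in S}|\tilde F_i-F_i|\le\delta P$. Consequently,

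$$
\sum_{i\in S}\Bigl|\frac{\tilde F_i}{\tilde D}-\frac{F_i}{D}\Bigr|
\le\frac{\delta P}{\tilde D}+\frac{P\,|D-\tilde D|}{D\tilde D}
\le\frac{2\delta}{1-\delta}\cdot\frac PD\le\varepsilon\,\frac PD .\qquad\blacksquare
$$

**Repairing a random signing.** We use two standard facts about independent uniform signs $\chi_1,\dots,\chi_t$.

**(a)** There is an absolute constant $K>0$ such that every $H\subseteq\{\pm1\}^t$ of VC dimension at most $q$ satisfies $\mathbb E\max_{h\in H}\sum_j\chi_jh_j\le\sqrt{Kqt}$ (Dudley 1978; see Vershynin 2018, Section 8.3). This applies to the sign patterns of homogeneous halfspaces on any $t$ points of $\mathbb R^q$. The bound remains valid if the $j$-th term is multiplied by $a_j\in[0,1]$, because the expectation is convex and even in each $a_j$.

**(b)** If changing $\chi_j$ changes $Z(\chi)$ by at most $2a_j$, then $\mathbb E e^{\gamma(Z-\mathbb EZ)}\le\exp(\gamma^2\sum_ja_j^2/2)$ for all $\gamma$ (McDiarmid 1989).

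**Lemma 1.** *Let $\mathcal C$ be a finite family of lists over $W$, with weights $a_L\in(1/2,1]$. Let $\eta>0$, and let $b_i\ge0$ for $i\in W$. Write $a(S)$ for the weight of the lists in $\mathcal C$ that meet $S$, and $b(S)=\sum_{i\in S}b_i$. Give the lists independent uniform signs $\chi_L$. There is a subfamily $\mathcal P=\mathcal P(\chi)$ such that, for all $S\subseteq W$ and $\sigma\in\{\pm1\}^S$,*

$$
\sum_{\substack{L\in\mathcal C\setminus\mathcal P\\ L\text{ meets }S}}\chi_La_L\,\sigma_{L(S)}\ \le\ \eta\,\bigl(a(S)+b(S)\bigr), \tag{2}
$$

*and*

$$
\mathbb E|\mathcal P|\ \le\ \frac{8}{\eta^2}\sum_{i\in W}e^{K-\eta^2b_i/2}. \tag{3}
$$

*Proof.* Initially all lists are *active*. Call $(S,\sigma)$ a *violation* if

$$
\sum_{\substack{L\text{ active}\\ L\text{ meets }S}}\chi_La_L\sigma_{L(S)}
\ >\ \eta\Bigl(\sum_{\substack{L\text{ active}\\ L\text{ meets }S}}a_L+b(S)\Bigr). \tag{4}
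$$

Deleting from $S$ an element that lies in no active list preserves (4). While a violation exists, choose one in which every element of $S$ lies in an active list, and deactivate all lists that meet $S$. Each step deactivates a list, so the process ends. Let $\mathcal P$ consist of the deactivated lists. No violation remains, so (2) holds.

Let $(S_1,\sigma^1),\dots,(S_J,\sigma^J)$ be the chosen violations. After step $j$, no element of $S_j$ lies in an active list. The sets $S_j$ are therefore disjoint. If $U^*$ is their union, then $\mathcal P$ is exactly the family of lists that meet $U^*$.

We now encode the process by a halfspace. Represent each list by a vector $\phi_L\in\mathbb R^W$, with $\phi_L(i)=2^{-p}$ if $i$ is in position $p$ of $L$, and $\phi_L(i)=0$ if $i$ is absent. These vectors do not depend on $\chi$. For $U\subseteq W$, define

$$
Z_U=\max_{x\in\mathbb R^U}\ \sum_{L\text{ meets }U}\chi_La_L\operatorname{sgn}\langle x,\phi_L\rangle ,
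$$

where $x$ is extended by zeros, $\operatorname{sgn}0=1$, and $Z_\emptyset=0$.

Take $x_i=\sigma^j_i\,2^{-j|W|}$ for $i\in S_j$, and consider a list $L$ deactivated at step $j$. The nonzero terms of $\langle x,\phi_L\rangle$ have magnitudes that are distinct powers of $2$, so the largest term determines the sign. Since $L$ meets none of $S_1,\dots,S_{j-1}$, that term belongs to the element $L(S_j)$. Thus $\operatorname{sgn}\langle x,\phi_L\rangle=\sigma^j_{L(S_j)}$. Adding (4) over all steps gives

$$
Z_{U^*}\ \ge\ \eta\,\bigl(a(U^*)+b(U^*)\bigr). \tag{5}
$$

Next, fix a deterministic set $U$ and put $\gamma=\eta/2$. At most $2a(U)$ lists meet $U$. By fact (a),

$$
\gamma\,\mathbb EZ_U\le\gamma\sqrt{2K|U|\,a(U)}\le K|U|+\tfrac12\gamma^2a(U).
$$

Fact (b) and $a_L^2\le a_L$ then give

$$
\mathbb E\,e^{\gamma Z_U}\le e^{K|U|+\gamma^2a(U)}. \tag{6}
$$

By (5), for every outcome of the signs,

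$$
e^{\gamma^2a(U^*)}\ \le\ \sum_{U\subseteq W}e^{\gamma Z_U-\gamma^2a(U)-2\gamma^2b(U)},
$$

because the term $U=U^*$ alone is at least the left side. Take expectations, and use Jensen's inequality and (6):

$$
e^{\gamma^2\mathbb E a(U^*)}\ \le\ \sum_{U\subseteq W}e^{K|U|-2\gamma^2b(U)}\ =\ \prod_{i\in W}\bigl(1+e^{K-\eta^2b_i/2}\bigr).
$$

Taking logarithms and using $|\mathcal P|\le2a(U^*)$ proves (3). ■

**Handling unequal weights.** We apply Lemma 1 to each dyadic class of weights. An element may occur in arbitrarily many classes, so we first set aside a few heavy lists for each element. Their weight pays for penalties $b_i$ that grow in the lighter classes, which makes (3) summable over the classes.

**Lemma 2.** *Let $c=16\sqrt{K+1}$. A weighted family of $m\ge8v$ lists over $V$ has a $c\sqrt{v/m}$-close re-weighting of size at most $3m/4$.*

*Proof.* Put $d=\lfloor m/(8v)\rfloor\ge m/(16v)$ and $\eta^2=16(K+1)/d$. Then $\eta\le c\sqrt{v/m}$.

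Process the elements of $V$ in any order. Each element *reserves* the $d$ heaviest unreserved lists that contain it, or all of them if there are fewer than $d$. At most $vd$ lists are reserved.

For $\ell\in\mathbb Z$, let $\mathcal C_\ell$ consist of the unreserved lists with $2^{\ell-1}<w_L\le2^\ell$. Let $V_\ell$ be the set of elements occurring in $\mathcal C_\ell$, and let $V^*=\bigcup_\ell V_\ell$. Every $i\in V^*$ reserved exactly $d$ lists. Let $\tau_i$ be the smallest of their weights, and define $\ell_i$ by $2^{\ell_i-1}<\tau_i\le2^{\ell_i}$. An unreserved list containing $i$ has weight at most $\tau_i$, so $i\in V_\ell$ implies $\ell\le\ell_i$.

For $i\in V_\ell$, set $b_{i\ell}=\frac d8(1+\ell_i-\ell)$. Then

$$
\sum_{\ell:\,i\in V_\ell}2^\ell b_{i\ell}\ \le\ \frac d8\,2^{\ell_i}\sum_{r\ge0}(1+r)2^{-r}\ =\ d\,2^{\ell_i-1}\ \le\ d\,\tau_i . \tag{7}
$$

Give the unreserved lists independent uniform signs. Apply Lemma 1 to each nonempty class $\mathcal C_\ell$, with $W=V_\ell$, weights $a_L=2^{-\ell}w_L$ and penalties $b_{i\ell}$. Let $\mathcal P_\ell$ be the resulting subfamily. Keep the weights of the reserved lists and of the lists in each $\mathcal P_\ell$. Give every other list the weight $\tilde w_L=(1+\chi_L)w_L$.

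To bound the error, fix $S\subseteq V$ and let $\sigma_i$ be the sign of $F_{\tilde w}(i,S)-F_w(i,S)$. Apply (2) to $S\cap V_\ell$, multiply by $2^\ell$, and add over $\ell$. By (7),

$$
\sum_{i\in S}|F_{\tilde w}(i,S)-F_w(i,S)|
\le\eta\Bigl(\sum_{\substack{L\text{ unreserved}\\ L\text{ meets }S}}w_L+\sum_{i\in S\cap V^*}d\,\tau_i\Bigr)\le\eta\,D_w(S).
$$

The last inequality holds because different elements reserve different lists, and each list reserved by an element of $S$ meets $S$. So $\tilde w$ is $\eta$-close for every outcome of the signs.

To bound the size, note that $\eta^2b_{i\ell}/2=(K+1)(1+\ell_i-\ell)$. By (3),

$$
\mathbb E\sum_\ell|\mathcal P_\ell|\ \le\ \frac{8v}{\eta^2}\sum_{r\ge1}e^{K-(K+1)r}\ \le\ \frac{8v}{\eta^2}\ \le\ \frac{vd}{2}.
$$

A list of positive weight is reserved, lies in some $\mathcal P_\ell$, or has sign $+1$. The expected size is therefore at most $vd+vd/2+m/2\le 11m/16$. Some outcome has size at most $3m/4$. ■

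*Proof of Proposition 1.* Let $m^*=(16c)^2v/\delta^2$, and apply Lemma 2 repeatedly while the size exceeds $m^*$. Read backward, the sizes at which it is applied exceed $m^*,\ \frac43m^*,\ (\frac43)^2m^*,\dots$. The errors $\eta_t$ of the rounds therefore satisfy

$$
\sum_t\eta_t\le c\sqrt{v/m^*}\,\sum_{t\ge0}(3/4)^{t/2}\le\delta/2 .
$$

An $\eta$-close step multiplies each $D(S)$ by at most $1+\eta$. By the triangle inequality, the accumulated error is at most $\prod_t(1+\eta_t)-1\le e^{\delta/2}-1\le\delta$. ■

### 2.2. A Fast Construction

Finding a violation in Lemma 1 by exhaustive search takes time exponential in $n$. If we accept a logarithmic factor in the size, then with high probability no repair is needed.

**Theorem 2.** *Let $\varepsilon\in(0,1]$, and let $w$ be given as $m$ weighted lists of length $k$. A randomized algorithm using $O(mk+m\log m)$ arithmetic operations returns a re-weighting of size $O(n\varepsilon^{-2}\log(2n/\varepsilon))$ that satisfies (1) with probability at least $1-1/n$.*

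*Proof.* Use the extended lists from the proof of Theorem 1, with $v=2n+1$ and $\delta=\varepsilon/3$. In a round with $m\ge8v$ lists, reserve lists as in Lemma 2 and sign the others at random. If most signs are $+1$, reverse them all. Multiply the weight of every unreserved list by $1+\chi_L$. At most $m/8+m/2\le3m/4$ lists remain.

For the analysis, keep the classes and penalties of Lemma 2, but set $\eta^2=12(\ln m)/d$. Fix a class $\ell$, a nonempty $S\subseteq V_\ell$ and $\sigma$. By Hoeffding's inequality, (2) with $\mathcal P=\emptyset$ fails for the original signs with probability at most

$$
\exp\Bigl(-\frac{\eta^2(a(S)+b(S))^2}{2a(S)}\Bigr)\le e^{-2\eta^2b(S)}=\prod_{i\in S}m^{-3(1+\ell_i-\ell)} .
$$

The probability of any failure is thus at most

$$
\sum_\ell\Bigl[\prod_{i\in V_\ell}\bigl(1+2m^{-3(1+\ell_i-\ell)}\bigr)-1\Bigr]\le\exp\Bigl(2v\sum_{r\ge1}m^{-3r}\Bigr)-1\le m^{-2}.
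$$

The event that nothing fails is unchanged by reversing all signs. On this event, the error calculation in Lemma 2 shows that the round is $O(\sqrt{v\ln m/m})$-close.

Stop once the size is at most $m^*=Cv\delta^{-2}\ln(2v/\delta)$. The sizes decrease geometrically, so the errors add up to $O(\sqrt{v\ln m^*/m^*})$. This is at most $\delta/2$ for a large constant $C$, and (1) follows as before. The failure probabilities add up to at most $\sum_{m>m^*}m^{-2}\le1/n$. Each round needs one sort and a scan of the entries, and these costs also decrease geometrically. ■

### 2.3. Lower Bounds

The error in (1) cannot be replaced by a relative error for each product separately. Take disjoint sets $A,B$ of $h=\lfloor n/2\rfloor$ products, and let $2\le k\le h+1$. For every $(k-1)$-subset $T\subseteq A$ and every $b\in B$, include one list consisting of $T$ followed by $b$. When exactly the products in $Y\subseteq A$ are withheld, $b$ sells if and only if $|Y|\ge k-1$. Any list model with the same zeros must contain, for each $(T,b)$, a list in which $b$ is preceded by exactly $T$. It therefore has at least $h\binom h{k-1}$ lists, which is of order $n^k$ for fixed $k$.

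The next two theorems hold even for absolute error, a weaker requirement than (1). We use Khintchine's inequality $\mathbb E|\sum_ac_a\xi_a|\ge\|c\|_2/\sqrt2$ for independent uniform signs (Szarek 1976). We also use Harris's inequality, which says that nondecreasing functions of independent variables are nonnegatively correlated (Harris 1960).

**Theorem 3.** *Let $2\le k\le n+1$ and $n^{-1/2}\le\varepsilon\le1/100$. There is a re-scaled $k$-attempt model $\pi_w$ with the following property. If $\tilde w$ is any weighted family of $m$ lists over $\mathcal N_0$, of any lengths, and $\sum_{i\in S}|\pi_{\tilde w}(i,S)-\pi_w(i,S)|\le\varepsilon$ for all $S$, then*

$$
m\ \ge\ \frac{\lfloor n/2\rfloor}{2048\,\varepsilon^2}.
$$

*Proof.* Let $A,B$ be disjoint sets of $h=\lfloor n/2\rfloor\ge5000$ products. Let the customer's first two choices be a uniform pair $(a,b)\in A\times B$, and continue her list arbitrarily. For $Y\subseteq A$, put $S_Y=\mathcal N\setminus Y$. Then $\pi_w(b,S_Y)=|Y|/h^2$ for $b\in B$. Choose $Y$ uniformly at random, and let $\xi_a=1$ if $a\in Y$ and $\xi_a=-1$ otherwise.

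Normalize $\tilde w$ to total weight $1$, and write $\tilde D(Y)=D_{\tilde w}(S_Y\cup\{0\})$. This function is nonincreasing in $Y$. It is positive, since $\pi_{\tilde w}$ must sell something when $Y=A$. Decompose

$$
\pi_{\tilde w}(b,S_Y)=p_b(Y)+\sum_{a\in A}q_{ab}(Y),
$$

where $p_b$ comes from the lists that begin with $b$, and $q_{ab}$ from those that begin with $a$. Put $c_{ab}=\mathbb Eq_{ab}$ and $c_b=(c_{ab})_{a\in A}$.

We first bound $\sum_b\|c_b\|_2$ from below. Accuracy on the full assortment shows that the lists beginning in $B$ have weight at most $\varepsilon$. It also shows that $\tilde D(Y)\ge1-|Y|/h-\varepsilon$. Hence $\sum_bp_b\le4\varepsilon$ whenever $|Y|\le2h/3$. By Chebyshev's inequality, the opposite event has probability at most $9/h$. It follows that

$$
\sum_{b\in B}\Bigl|\,\|c_b\|_1-\frac1{2h}\Bigr|\le\varepsilon+4\varepsilon+\frac9h\le\frac1{16}.
$$

So $\|c_b\|_1\ge1/(4h)$ for all but at most $h/4$ products $b$.

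Let $m_b$ count the lists whose first entry outside $A$ is $b$. The vector $c_b$ has at most $m_b$ nonzero entries, and $m_b\le4m/h$ for all but at most $h/4$ products $b$. At least $h/2$ products satisfy both conditions. By Cauchy–Schwarz,

$$
\sum_{b\in B}\|c_b\|_2\ \ge\ \frac h2\cdot\frac1{4h}\sqrt{\frac h{4m}}\ =\ \frac1{16}\sqrt{\frac hm}. \tag{8}
$$

We now turn (8) into an error bound. Let $g_b\in\{-1,0,1\}$ be the sign of $\sum_ac_{ab}\xi_a$, with value $0$ when the sum vanishes. It is nondecreasing in $Y$ and has mean zero.

Consider a list that begins with $a$ and contributes to $q_{ab}$. Let $T\subseteq A$ be the set of entries before $b$. Its contribution is $f=\tilde w_L\mathbf 1[T\subseteq Y]/\tilde D(Y)$. Harris's inequality, applied conditionally on $T\subseteq Y$, and then the monotonicity of $g_b$, give

$$
\mathbb E[fg_b]\ \ge\ \mathbb E[f]\,\mathbb E[g_b\mid T\subseteq Y]\ \ge\ \mathbb E[f]\,\mathbb E[g_b\mid a\in Y]\ =\ \mathbb E[f]\,\mathbb E[g_b\xi_a].
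$$

Harris's inequality also gives $\mathbb E[p_bg_b]\ge0$. Adding the contributions and using Khintchine's inequality,

$$
\mathbb E[\pi_{\tilde w}(b,S_Y)\,g_b]\ \ge\ \mathbb E\Bigl|\sum_ac_{ab}\xi_a\Bigr|\ \ge\ \|c_b\|_2/\sqrt2 .
$$

For the original model, $\mathbb E[\pi_w(b,S_Y)g_b]=\mathbb E[g_b\sum_a\xi_a]/(2h^2)\le1/(2h^{3/2})$. Subtracting, adding over $b$ and using (8),

$$
\varepsilon\ \ge\ \frac1{16\sqrt2}\sqrt{\frac hm}-\frac1{2\sqrt h}.
$$

Since $1/(2\sqrt h)\le n^{-1/2}\le\varepsilon$, the claim follows. ■

**Descriptions in other formats.** A model could be stored in some form other than lists. Let $\mathrm{bits}(n,k,\varepsilon)$ be the least number of bits with which every re-scaled $k$-attempt model can be encoded so that a fixed decoder recovers numbers $p(i,S)$ with $\sum_{i\in S}|p(i,S)-\pi_w(i,S)|\le\varepsilon$ for all $S$.

**Theorem 4.** *There are constants $c_1,c_2>0$ such that, for $3\le k\le n+1$ and $n^{-1/2}\le\varepsilon\le1/100$,*

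$$
c_1\,\frac{nk}{\varepsilon^2}\log\frac{2n}{k}\ \le\ \mathrm{bits}(n,k,\varepsilon)\ \le\ c_2\,\frac{nk}{\varepsilon^2}\log n .
$$

*Proof.* For the upper bound, apply Theorem 1 with accuracy $\varepsilon/2$. This leaves $m=O(n/\varepsilon^2)$ lists, each of which takes $O(k\log n)$ bits. It remains to store the weights.

Put $\delta=\varepsilon/8$ and sort the weights. Wherever the ratio of two consecutive weights exceeds $m/\delta$, multiply all the lighter weights by a common factor so that this ratio equals $m/\delta$. These gaps split the lists into blocks. For any $S$, the heaviest block that meets $S_0$ carries at least a $1-\delta$ fraction of $D(S_0)$, both before and after the change. Its internal proportions are unchanged, so the choice distribution moves by at most $2\delta$ in $\ell_1$.

Now scale the largest weight to $1$ and round every weight down to a power of $1+\delta$. This adds an error of at most $\delta$. Each exponent takes $O(\log(m/\delta))=O(\log n)$ bits, and the total error is at most $\varepsilon/2+3\delta<\varepsilon$.

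For the lower bound, put

$$
h=\lfloor n/3\rfloor,\quad d=\Bigl\lfloor\frac1{600\varepsilon^2}\Bigr\rfloor\le h,\quad r=\min\{k-2,\lfloor h/16\rfloor\},\quad g=\lfloor h/r\rfloor\ge16 .
$$

Take disjoint sets of products $A,B,G_1,\dots,G_r$ with $|A|=d$, $|B|=h$ and $|G_j|=g$. A *word* $X$ specifies an element $X_{abj}\in G_j$ for each $(a,b,j)\in A\times B\times\{1,\dots,r\}$. Its length is $M=dhr$. Its model $\pi_X$ gives equal weight to the $dh$ lists that begin

$$
(a,X_{ab1},\dots,X_{abr},b)
$$

and are continued arbitrarily to length $k$.

A Hamming ball of radius $M/2$ contains at most $2^Mg^{M/2}\le g^{3M/4}$ words. Greedy selection therefore gives at least $g^{M/4}$ words at pairwise distance at least $M/2$. Let $X$ and $X'$ be two of them.

Choose $j$ uniformly. Let $S$ contain all of $B$ and, independently with probability $1/2$, each element of $A\cup G_j$. Every list meets $S$, so

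$$
\pi_X(b,S)-\pi_{X'}(b,S)=\frac1{dh}\sum_{a\in A}\frac{1+\xi_a}{2}\,\Delta_{ab}.
$$

Here $\xi_a=1$ if $a\notin S$ and $\xi_a=-1$ otherwise, and $\Delta_{ab}=\mathbf 1[X_{abj}\notin S]-\mathbf 1[X'_{abj}\notin S]$.

Adding a constant to a symmetric random variable cannot decrease its expected absolute value. Conditionally on $j$ and $S\cap G_j$, Khintchine's inequality and Cauchy–Schwarz thus give

$$
\mathbb E_\xi\Bigl|\sum_a\frac{1+\xi_a}2\Delta_{ab}\Bigr|\ \ge\ \frac{1}{2\sqrt{2d}}\sum_a|\Delta_{ab}| .
$$

Given $j$, we have $\mathbb E|\Delta_{ab}|=1/2$ whenever $X_{abj}\ne X'_{abj}$. Therefore

$$
\mathbb E\sum_{b\in B}|\pi_X(b,S)-\pi_{X'}(b,S)|\ \ge\ \frac1{dh}\cdot\frac1{2\sqrt{2d}}\cdot\frac{M}{4r}\ =\ \frac1{8\sqrt{2d}}\ >\ 2\varepsilon .
$$

So the two models cannot share an encoding, and at least $\frac M4\log_2g$ bits are needed. Finally, $dh=\Omega(n/\varepsilon^2)$, $r=\Omega(k)$ and $\log g=\Omega(\log(2n/k))$. ■

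## 3. Assortment Optimization

Chung et al. write the assortment problem under the re-scaled 2-attempt model as a mixed integer linear fractional program (MILFP) and solve it with Dinkelbach's algorithm. Extending their formulation to $k$ attempts requires a variable for each parameter $\lambda_{Ti}$. The sparse model gives a smaller program of the same type.

### 3.1. A Compact Formulation

Let $r_i\ge0$ be the revenue of product $i$, with $r_0=0$, and let $\mathcal F$ be any nonempty family of feasible assortments. Assume that some list of $w$ contains $0$, as is the case under mixed logit with a positive no-purchase weight. The re-weightings above preserve $D_w(\{0\})>0$, so all denominators are positive.

Write $L_p$ for the $p$-th entry of $L$, and let $x_i$ indicate that $i$ is offered. Using standard first-choice variables (see Bertsimas and Mišić 2019), and only the lists with $\tilde w_L>0$, we obtain

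$$
\begin{aligned}
\max\quad&\frac{\sum_L\sum_{p=1}^k\tilde w_L\,r_{L_p}\,y_{Lp}}{\sum_L\sum_{p=1}^k\tilde w_L\,y_{Lp}}\\
\text{s.t.}\quad&0\le y_{Lp}\le x_{L_p}\le\sum_{q\le p}y_{Lq}\le1\qquad\text{for all }L,p,\\
&x_0=1,\qquad x\in\{0,1\}^{\mathcal N_0},\qquad\{i\in\mathcal N:x_i=1\}\in\mathcal F .
\end{aligned}\tag{9}
$$

The constraints force $y_{Lp}=1$ at the first available entry of $L$, if there is one, and $y_{Lp}=0$ elsewhere. The objective is thus the expected revenue under $\pi_{\tilde w}$. Apart from the description of $\mathcal F$, the program has $O(nk/\varepsilon^2)$ variables and constraints under Theorem 1, and a logarithmic factor more under Theorem 2.

### 3.2. Revenue Guarantee

Let $R(S)=\sum_{i\in S}r_i\pi_w(i,S)$ and $R^*=\max_{S\in\mathcal F}R(S)$. Let $r_{\max}$ and $r_{\min}$ be the largest and smallest product revenues.

**Corollary 1.** *If $\tilde w$ satisfies (1) and $\tilde S$ solves (9), then $R(\tilde S)\ge R^*-2\varepsilon r_{\max}$. If $r_{\min}>0$, then also*

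$$
R(\tilde S)\ \ge\ \Bigl(1-2\varepsilon\,\frac{r_{\max}}{r_{\min}}\Bigr)R^* .
$$

*Proof.* By (1), the two models' revenues on a feasible set $S$ differ by at most $\varepsilon r_{\max}\sum_{i\in S}\pi_w(i,S)$. The sum is at most $1$. When $r_{\min}>0$, it is also at most $R(S)/r_{\min}\le R^*/r_{\min}$. Apply these bounds to $\tilde S$ and to a maximizer of $R$. ■

The weights $\tilde w$ depend on neither the revenues nor $\mathcal F$. One sparse model therefore serves for all margins and all business rules, including cardinality and precedence constraints.

**Comparison with the true model.** Suppose that the true model $\pi$ is a mixed logit. Let $u<1$ be the largest probability, over segments, that a customer's favorite alternative lies outside $S_0$. Theorem 1 of Chung et al. (2016) states that $(1-u^k)\pi(i,S)\le\hat\pi_k(i,S)\le\pi(i,S)$ for $i\in S_0$. Hence $\pi_w(i,S)$ lies between $(1-u^k)\pi(i,S)$ and $\pi(i,S)/(1-u^k)$. Together with (1), this gives

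$$
\sum_{i\in S}|\pi_{\tilde w}(i,S)-\pi(i,S)|\ \le\ \frac{\varepsilon+u^k}{1-u^k}\sum_{i\in S}\pi(i,S).
$$

Additional attempts reduce the term $u^k$ without raising the bound on the number of lists.

## 4. Concluding Remarks

At fixed sales-weighted accuracy, a re-scaled multi-attempt model needs only linearly many preference lists, however many attempts it allows. Its number of nonzero parameters then grows at most linearly in the number of attempts.

These are worst-case results with unoptimized constants, and we have not tested the constructions numerically. They bound the size of the optimization program, not the time needed to solve it. Two questions remain open: whether $O(n/\varepsilon^2)$ lists can be found in polynomial time, and whether the logarithm in the upper bound of Theorem 4 is needed when $k$ is proportional to $n$.
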